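\documentclass[authoryear]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\bmap}{\emph{BMAP}}
\newcommand{\bmmpp}{\emph{BMMPP}}
\newcommand{\mmpp}{\emph{MMPP}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\Ot}{\widetilde{O}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{The order required to fit a Batch Markov modulated Poisson process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Batch Markov modulated Poisson process (\bmmpp) is often fitted by matching moments of its inter-event times and batch sizes. This paper studies how many hidden states such a fit requires. The first result is that $O(\varepsilon^{-2})$ states reproduce, within $\varepsilon$, a fixed list of joint moments of any \bmmpp\ with event rates bounded below, whatever its order. The exponent $2$ is the best one valid for all maximum batch sizes, even for the law of nine consecutive batches. The second result is that the order required by a given data set is not computable. There is a fixed list of moments for which no algorithm decides, from a finite trace, whether some \bmmpp\ has a smaller least squares error than the best one-state model. The first order that improves the fit is not bounded by any computable function of the trace. This holds for inter-event times alone, and also for batch sizes in $\{1,2\}$ alone. Moreover, the attainable values of these moments cannot be described by finitely many polynomial inequalities.
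\end{abstract}

\maketitle

\noindent\textbf{\textit{Keywords:}} Markov modulated Poisson process (\mmpp), Batch Markovian arrival process (\bmap), moments matching, order selection, approximation rate, undecidability.

\section{Introduction}

This work is concerned with the number of states, or order, that a Batch Markov modulated Poisson process (\bmmpp) needs in order to reproduce given moments. The \bmmpp\ is the subclass of the Batch Markovian arrival process (\bmap) of \cite{Neuts} and \cite{Luc} in which events do not change the hidden state. It is used for dependent events that come in groups, such as packets, failures or claims. We write $\bmmpp_m(K)$ for a process with $m$ states and maximum batch size $K$. The case $K=1$ is the Markov modulated Poisson process (\mmpp).

\cite{Yera} characterize the $\bmmpp_2(K)$ by $2(K+1)$ moments, and fit it by minimizing squared differences between theoretical and empirical moments. One of their reasons for keeping $m=2$ is that the versatility gained with more states had not been studied in depth, so that the smallest order adequate for a data set could not be known beforehand. They also leave open the correlation structure of the process for $m\geq3$.

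For a single distribution, the order is fairly well understood. \cite{AS} show that a phase-type law needs $1/\varepsilon$ phases to have squared coefficient of variation $\varepsilon$. \cite{JT} match three moments with an explicit number of phases, \cite{BHT} find the minimal acyclic order for that task, and \cite{SRT} fit many moments numerically. Much less is known for dependent sequences. Arrival processes of order two have explicit moment and correlation bounds \citep{HMV,Bod}. \cite{TH} give a moments matching method once the order has been chosen. \cite{AK} prove a density theorem for Markovian arrival streams, and \cite{AN} study inequalities meant to hold for \mmpp s of every order. We know of no result that gives the optimal growth of the order of a \bmmpp\ with the accuracy, or that says whether the required order can be computed.

Both questions are answered here. First, for a fixed list of joint moments and event rates bounded below, the best approximation with $m$ states has error $O(m^{-1/2})$, uniformly in the process being approximated (Theorem \ref{upper}). The exponent $1/2$ cannot be improved in general (Theorem \ref{lower}). Dependence therefore doubles the exponent that the Erlang example suggests for the order. Second, the smallest order that improves on the one-state fit of a given trace cannot be computed, and cannot even be bounded computably (Theorem \ref{fit}). Thus the difficulty noted by \cite{Yera} cannot be removed in general. The reason is that linear inequalities among a fixed list of moments can express any Diophantine equation of a given size (Theorem \ref{ineq}).

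Several ideas are borrowed. The last step in the proof of Theorem \ref{lower} is in the spirit of \cite{AS}: a precise clock needs many states. The reduction from Hilbert's tenth problem follows the pattern used by \cite{HN} for graph densities, where a penalty forces integrality and a small negative term detects a solution. Detecting integers with periodic functions goes back to \cite{Rich}. \cite{Seki} proves undecidability for subword counts, which are integers from the outset, and \cite{HKP} force functions by finitely many iterated integrals. The additional difficulty here is stationarity. A moment averages over windows of every position and length, so the penalty must vanish on all of them. It must also be read from a single scalar signal.

Section \ref{desc} describes the process and expresses its moments as integrals of the hidden path. Section \ref{acc} finds the order required for a given accuracy. Section \ref{data} treats the order required by a given data set. Conclusions and open problems are collected in Section \ref{conc}.

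\section{Description of the stationary $\bmmpp_m(K)$}\label{desc}

Let $J(t)$ be an irreducible Markov process on $\{1,\ldots,m\}$ with generator $Q$ and stationary vector $\pi$. While $J(t)=i$, events occur at rate $\lambda_i\geq0$, and an event has size $k\in\{1,\ldots,K\}$ with probability $p_{ik}$. At least one rate is positive. With $\Lambda=\mathrm{diag}(\lambda_i)$, the rate matrices are
\[
D_0=Q-\Lambda,\qquad D_k=\mathrm{diag}(\lambda_ip_{ik}),\quad 1\leq k\leq K.
\]
The process is started from $\phi=(\pi\Lambda\mathbf e)^{-1}\pi\Lambda$, where $\mathbf e$ is a column of ones. The inter-event times and batch sizes $(T_j,B_j)_{j\geq1}$ then form a stationary sequence.

\subsection{Moments of the inter-event times and batch sizes}

A \emph{joint moment} is a quantity $E[\prod_{j=1}^nT_j^{\alpha_j}B_j^{\beta_j}]$ with non-negative integer exponents. By stationarity we always take $(\alpha_1,\beta_1)\neq(0,0)$. It is a \emph{time moment} if all $\beta_j=0$, and a \emph{batch moment} if all $\alpha_j=0$. Fix $K$ and a finite list $\cL$ of distinct joint moments. Let $\mu(\cB)\in\mathbb R^{\cL}$ be their values for a process $\cB$, and put
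\[
\cM_m=\{\mu(\cB):\ \cB\text{ has at most $m$ states}\},\qquad \cM=\bigcup_{m\geq1}\cM_m.
\]
Distances in $\mathbb R^{\cL}$ are Euclidean.

We use the standard change to operational time,
\begin{equation}\label{clock}
X(u)=\inf\Big\{t:\int_0^t\lambda_{J(s)}\,ds>u\Big\},\qquad Z(u)=J(X(u)).
\end{equation}
The process $Z$ is an irreducible Markov process on $\{i:\lambda_i>0\}$, stationary with law $\phi$. Denote its generator by $G$ and put $P=(I-G)^{-1}$. Let $0=S_0<S_1<\cdots$ be the points of a unit Poisson process independent of $J$. The \bmmpp\ can be realized so that
\begin{equation}\label{epochs}
T_1+\cdots+T_j=X(S_j)
\end{equation}
and so that, given $J$ and $S$, the sizes $B_j$ are independent with laws $p_{Z(S_j)}$.

Let $v=(v_1,v_2,\ldots)$ be a process independent of $S$, and put $v_0=1$. The \emph{word moment} of $v$ associated with a word $\bl=(l_1,\ldots,l_N)$ is
\[
W_{\bl}(v)=E\prod_{j=1}^Nv_{l_j}(S_j).
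\]
If $v_l(u)=\sum_kf_l(k)p_{Z(u),k}$, which is the general affine function of $p_{Z(u)}$, then
\begin{equation}\label{batchword}
W_{\bl}(v)=E\prod_{j=1}^Nf_{l_j}(B_j),\qquad f_0=1.
\end{equation}
If all event rates are positive, then $G=\Lambda^{-1}Q$ and $(-D_0)^{-1}=P\Lambda^{-1}$. The usual formula for the moments of a \bmap\ becomes
\begin{equation}\label{moments}
E\prod_{j=1}^nT_j^{\alpha_j}B_j^{\beta_j}
=\phi\prod_{j=1}^n\Big[\alpha_j!\,(P\Lambda^{-1})^{\alpha_j}P\,\mathrm{diag}\Big(\sum_kk^{\beta_j}p_{ik}\Big)\Big]\mathbf e .
\end{equation}
Hence each joint moment is a fixed linear combination of word moments of $v=(1/\lambda_Z,p_Z)$. Conversely, any irreducible $G$, positive rates and batch laws define a \bmmpp, with $Q=\Lambda G$.

\begin{lemma}\label{mix}
(a) A convex combination of the moment vectors of \bmmpp s with positive event rates and orders $m_1,\ldots,m_r$ lies in the closure of $\cM_{m_1+\cdots+m_r}$.

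(b) Let $v$ be continuous with period $L$, and let $U$ be uniform on $[0,L]$. Let $Z_m$ be the stationary process on $\mathbb Z/m\mathbb Z$ that moves one step forward at rate $m/L$. As $m\to\infty$, the word moments of $v(LZ_m(\cdot)/m)$ converge to those of $v(U+\cdot)$.
\end{lemma}

\begin{proof}
(a) We may assume that the weights $c_1,\ldots,c_r$ are positive. Put $\phi=(c_1\phi_1,\ldots,c_r\phi_r)$ and $G=G_1\oplus\cdots\oplus G_r+\eta(\mathbf e\phi-I)$. For $\eta>0$ this generator is irreducible and $\phi G=0$. Let $\eta\to0$ in (\ref{moments}).

(b) By the law of large numbers, $(LZ_m(S_j)/m)_{j\leq N}$ converges in law to $(U+S_j)_{j\leq N}$ modulo $L$.
\end{proof}

\subsection{Moments as integrals of the hidden path}\label{intpol}

For a word $\bl$ of length $N$, define
\[
I_{\bl}(\tau)=\int_{0<s_1<\cdots<s_N<\tau}v_{l_1}(s_1)\cdots v_{l_N}(s_N)\,ds,\qquad I_\emptyset=1.
\]
A finite sum $H=\sum c_{\bl}I_{\bl}$ will be called an \emph{integral polynomial} in $v$. The vector $(S_1,\ldots,S_N)$ has density $e^{-s_N}=\int_{s_N}^\infty e^{-\tau}d\tau$. Therefore
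\begin{equation}\label{laplace}
[H]:=\int_0^\infty e^{-\tau}EH(\tau)\,d\tau=\sum c_{\bl}W_{\bl}(v),
\end{equation}
provided that $v$ is bounded, or non-negative with finite word moments.

A product of integral polynomials is an integral polynomial, and the lengths of the words add. This is seen by splitting a product of simplices according to the order of the variables \citep{Ree}. Also, $\int_0^\tau v_lH$ is an integral polynomial, and in particular so is $\tau$. Call a function of $0\leq r\leq\tau$ \emph{admissible} if it is a finite sum of terms $\tau^{-k}H_1(r)H_2(\tau)$, with $H_1,H_2$ integral polynomials. The admissible functions form an algebra. With $h$, this algebra contains $\int_0^rv_lh$, $\int_0^\tau v_lh$ and the value of $h$ at $r=0$. The last two become integral polynomials after multiplication by a power of $\tau$.

A function will be read from a window $[0,\tau]$ by means of the operator
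\[
R(a,b)(r)=\frac1\tau\int_0^\tau\Big(a(s)+\int_s^rb\Big)ds.
\]
This is the primitive of $b$ that has the same mean as $a$, so $R(y,y')=y$. If $|a|$ and $|b|$ have means at most $A$ on $[0,\tau]$, then $|R(a,b)|\leq A(1+\tau)$. Finally, for a continuous complex function $z$ and a real $\omega$, put
\[
\Delta_\omega z(r)=z(r)-z(0)-\ii\omega\int_0^rz.
\]

\begin{lemma}\label{elem}
(a) If $h$ is bounded by $A$ and $A$-Lipschitz on a compact interval of length at least $1$, then $\sup|h|^3\leq8A\int|h|^2$.

(b) $|z(r)-z(0)e^{\ii\omega r}|\leq(1+|\omega|r)\sup_{[0,r]}|\Delta_\omega z|$.
\end{lemma}

\begin{proof}
(a) If $\delta=\sup|h|$, then $|h|\geq\delta/2$ on an interval of length $\delta/(2A)\leq1/2$.

(b) With $h=\Delta_\omega z$, variation of constants gives $z(r)=z(0)e^{\ii\omega r}+h(r)+\ii\omega\int_0^re^{\ii\omega(r-s)}h(s)\,ds$.
\end{proof}

\section{Order required for a given accuracy}\label{acc}

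In this section the exponent of the rate at which $\cM_m$ approaches $\cM$ is determined.

\subsection{The upper bound}

The next result assumes event rates of at least $1$. Any other positive lower bound reduces to this one by a change of time unit.

\begin{theorem}\label{upper}
For every $K$ and every finite list $\cL$ there is a constant $C$ such that
\[
\dist(\mu(\cB),\cM_m)\leq Cm^{-1/2},\qquad m\geq1,
\]
for every \bmmpp\ $\cB$, of any order, whose event rates are at least $1$. If $\cL$ consists of batch moments, no condition on the rates is needed.
\end{theorem}

\begin{proof}
The batch sizes depend only on $Z$ and the laws $p_i$. So the last claim follows from the first, applied to the process with generator $G$ and unit rates.

Let $v=(1/\lambda_Z,p_Z)$. Its coordinates lie in $[0,1]$. By (\ref{moments}), the listed moments are fixed linear combinations of word moments of $v$, of length at most some $N$. Take an integer $L\geq2$, put $h=1/L$, and cut $[0,\infty)$ into cells of length $h$. For each path of $v$, define a \bmmpp\ $\mathcal C$ whose states are the $L^2$ cells of $[0,L)$. In operational time it runs through the cells cyclically at rate $1/h$. The value of $(1/\lambda,p)$ in a cell is the average of $v$ over that cell.

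Let $U$ be uniform on $[0,L]$ and independent of $v$ and $S$. By stationarity, $W_{\bl}(v)$ is the mean of
\[
\widehat W_{\bl}=E\Big[\prod_jv_{l_j}(U+S_{j-1})\,\Big|\,v\Big].
\]
Let $\tilde v$ be the periodic extension of $v|_{[0,L)}$. The corresponding word moment of $\mathcal C$ equals $E[\prod_j\tilde v_{l_j}(r_j)\mid v]$. Here $r_1=U$ and, with probability $h(1+h)^{-k-1}$, the point $r_{j+1}$ is uniform on the cell that lies $k\geq0$ places after the cell of $r_j$.

The sequences $(U+S_{j-1})$ and $(r_j)$ are Markov chains with the same initial law. On the cell that lies $k\geq1$ places ahead, both transition densities are at least $e^{-(k+1)h}$. Their common mass is thus at least
\[
\sum_{k\geq1}he^{-(k+1)h}\geq e^{-2h}\geq1-2h.
\]
Hence the first $N$ terms can be coupled to agree with probability at least $1-2Nh$. Moreover, $U+S_{N-1}\geq L$ with probability at most $N/L$. The word moment of $\mathcal C$ therefore differs from $\widehat W_{\bl}$ by at most $3N/L$, and
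\[
|E\mu(\mathcal C)-\mu(\cB)|\leq C/L.
\]

The mean of a bounded random vector lies in the convex hull of its range. By Carath\'eodory's theorem, $E\mu(\mathcal C)$ is a convex combination of the moment vectors of $|\cL|+1$ cycles. By Lemma \ref{mix}(a), it lies in the closure of $\cM_m$ whenever $(|\cL|+1)L^2\leq m$. Take the largest such $L$. The moments are uniformly bounded, so small values of $m$ are covered by enlarging $C$.
\end{proof}

\subsection{Optimality of the exponent}

The cycles above use $1/\varepsilon$ states per unit of time and run for $1/\varepsilon$ units. The next result shows that both factors are essentially needed. The hard example is a train of gears, each turning $q$ times more slowly than the previous one. The locking between neighbouring gears can be checked with a precision that is a fixed power of $q$. The period of the whole train is an arbitrarily high power of $q$.

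\begin{theorem}\label{lower}
For every $\eta>0$ there is $K$ with the following property. Let $\cL$ be the list of batch moments of $B_1,\ldots,B_9$ with exponents less than $K$. For every sufficiently large $m$ there is a \bmmpp\ $\cB$, with unit event rates, such that
\[
\dist(\mu(\cB),\cM_m)\geq m^{-1/2-\eta}.
\]
\end{theorem}

\begin{proof}
Fix $d\geq1$, and let $q$ be an integer that is large in terms of $d$. Constants $C$ depend only on $d$. We write $x\lesssim y$ if $x\leq Cq^cy$ with an \emph{absolute} exponent $c$, and $\Ot(y)$ for a quantity of modulus $\lesssim y$.

Put $\omega_j=q^{-j}$ and $z_j^*(u)=e^{\ii\omega_ju}$ for $-1\leq j\leq d$, so that $z^*_{j-1}=(z^*_j)^q$. Define
\[
w^*_0=\frac{z^*_{-1}-1}{z^*_0-1},\qquad
w^*_j=\frac{z^*_{-1}-z^*_{j-1}}{z^*_0-z^*_j},\quad1\leq j\leq d.
\]
Each $w_j^*$ is a sum of $q$ exponentials with frequencies in $[0,q]$. The curve $y^*=(z^*,w^*)$ in $\mathbb C^{2d+3}$ has period $L=2\pi q^d$, and the entries of $y^*$ and $(y^*)'$ are bounded by $q^2$.

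Let $K=8d+13$. Define a probability vector $p^*(u)$ by letting $K^2q^2(p^*_k(u)-1/K)$, for $k<K$, be the $k$-th real coordinate of $(y^*,(y^*)')(u)$. By Lemma \ref{mix}(b) and (\ref{batchword}), the moment vectors of the unit-rate cycles built from $p^*$ converge to a point $\mu^*$.

Now take any \bmmpp\ with at most $m$ states whose moment vector is within $\varepsilon$ of $\mu^*$. The affine map just used assigns to each of its batch laws $p_i$ a pair $(a(i),b(i))\in\mathbb C^{2d+3}\times\mathbb C^{2d+3}$, with entries at most $Cq^2$ in modulus. By (\ref{batchword}), the word moments of length at most $9$ of the real coordinates of $(a,b)(Z)$ differ by $\Ot(\varepsilon)$ from those of $(y^*,(y^*)')(U+\cdot)$. Let $a_j$ denote the entry of $a$ that corresponds to $z_j^*$.

\emph{Step 1: functions of the state with small fluctuations.} Let $\langle f,g\rangle=\sum_i\phi_if(i)\overline{g(i)}$, with norm $\|\cdot\|$, and let
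\[
\cE(g)=-\re\langle Gg,g\rangle=\frac12\sum_{i\neq k}\phi_iG_{ik}|g(k)-g(i)|^2.
\]
Since $GP=P-I$, we have $\cE(Pf)=\re\langle Pf,f\rangle-\|Pf\|^2$. The same identity for the time-reversed process shows that the adjoint $P^\dagger$ satisfies $\|P^\dagger f\|^2\leq\re\langle Pf,f\rangle$. Also, $2|\langle P^2f,f\rangle|\leq\|Pf\|^2+\|P^\dagger f\|^2$. Hence
\begin{equation}\label{dirichlet}
\cE(Pf)\leq2\re\langle Pf,f\rangle-2|\langle P^2f,f\rangle|.
\end{equation}
For $k=1,2$, the quantity $\langle P^ka_j,a_j\rangle$ is a combination of word moments of length $k+1$, so it equals $(1-\ii\omega_j)^{-k}+\Ot(\varepsilon)$. Note that $\re(1-\ii\omega)^{-1}=|1-\ii\omega|^{-2}$. The functions $g_j=(1-\ii\omega_j)Pa_j$, $0\leq j\leq d$, therefore satisfy
\begin{equation}\label{small}
\cE(g_j)\lesssim\varepsilon,\qquad |g_j|+|Gg_j|\leq Cq^2,
\end{equation}
and
\begin{equation}\label{drift}
\im\langle Gg_0,g_0\rangle=2\im\langle Pa_0,a_0\rangle=1+\Ot(\varepsilon).
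\end{equation}
Put $\xi_j=(1-\ii\omega_j)\int_0^\infty e^{-u}a_j(Z(u))\,du$. Its conditional mean given $Z(0)$ is $g_j(Z(0))$. Stationarity gives $E|\int_0^\infty e^{-u}f(Z(u))\,du|^2=\re\langle Pf,f\rangle$ for every $f$. Consequently,
\begin{equation}\label{xi}
E|\xi_j-g_j(Z(0))|^2=\cE(g_j)\lesssim\varepsilon.
\end{equation}

\emph{Step 2: the gears are locked in most states.} On $[0,\tau]$ put $(z,w)=R(a(Z),b(Z))$, and consider the following residuals as functions of $r$:
\begin{gather*}
\Delta_{\omega_j}z_j\quad(-1\leq j\leq d),\\
\int_0^r(a_j(Z)-z_j),\qquad |z_j(0)|^2-1\quad(0\leq j\leq d),\\
z_{-1}-1-w_0(z_0-1),\qquad z_{-1}-z_{j-1}-w_j(z_0-z_j)\quad(1\leq j\leq d).
\end{gather*}
Let $\Pi(\tau)$ be the integral over $[0,\tau]$ of the sum of their squared moduli. The terms of $\tau z$ and $\tau w$ have total word length at most $2$. So $\tau^2$ times a residual has length at most $4$, and $\tau^4\Pi$ is an integral polynomial of length at most $9$, with coefficients $\Ot(1)$. It vanishes when $(a,b)(Z)$ is replaced by any translate of $(y^*,(y^*)')$. By (\ref{laplace}), $[\tau^4\Pi]\lesssim\varepsilon$. As $\Pi\geq0$, there is $\tau\in[6\log q,6\log q+1]$ with $E\Pi(\tau)\lesssim\varepsilon$. Fix this $\tau$, which exceeds $4\pi$.

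Let $\delta$ be the largest modulus of a residual on $[0,\tau]$. The functions $z,w$ and the residuals are bounded and Lipschitz with constants $\Ot(1)$. Lemma \ref{elem}(a) gives $E\delta^3\lesssim\varepsilon$. By Lemma \ref{elem}(b),
\[
z_j(r)=c_je^{\ii\omega_jr}+\Ot(\delta),\qquad 0\leq r\leq\tau,
\]
for random numbers $c_j$, with $|c_j|=1$ if $j\geq0$.

There is $r\in[0,2\pi]$ with $c_0e^{\ii r}=1$. At this point the residual containing $w_0$ gives $z_{-1}(r)=1+\Ot(\delta)$, whence $c_{-1}=c_0^q+\Ot(\delta)$. For $j\geq1$ we have $1-\omega_j\geq1/2$, so there is $r\in[0,4\pi]$ with $c_0e^{\ii r}=c_je^{\ii\omega_jr}$. At this point the residual containing $w_j$ gives
\[
z_{j-1}(r)=z_{-1}(r)+\Ot(\delta)=(c_je^{\ii\omega_jr})^q+\Ot(\delta),
\]
whence $c_{j-1}=c_j^q+\Ot(\delta)$. Finally, integration by parts gives $|\int_0^\tau e^{-r}(a_j(Z)-z_j)\,dr|\leq\delta$, and the integrals over $(\tau,\infty)$ are at most $Cq^2e^{-\tau}$. Thus $|\xi_j-c_j|\leq\Ot(\delta)+Cq^{-4}$.

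By Markov's inequality and (\ref{xi}), outside an event of probability $\lesssim\varepsilon$ we have
\[
|g_j(Z(0))-c_j|\leq q^{-3}\quad(0\leq j\leq d),\qquad |c_{j-1}-c_j^q|\leq q^{-3}\quad(1\leq j\leq d).
\]
Call a state \emph{good} if it satisfies $\big||g_j|-1\big|\leq q^{-3}$ for $0\leq j\leq d$ and $|\arg(g_j^q/g_{j-1})|\leq1/4$ for $1\leq j\leq d$. Since $q$ is large, we have shown that
\begin{equation}\label{bad}
\sum_{i\text{ not good}}\phi_i\lesssim\varepsilon.
\end{equation}

\emph{Step 3: counting the states.} For $\zeta=(\zeta_0,\ldots,\zeta_d)$, let $\gamma_j$ be the principal argument of $\zeta_j^q/\zeta_{j-1}$. On the open set $\Omega\subset\mathbb C^{d+1}$ where all $|\zeta_j|\in(1/2,2)$ and all $|\gamma_j|<1$, define
\[
\theta(\zeta)=q^d\arg\zeta_d-\sum_{j=1}^dq^{j-1}\gamma_j\ \in\ \mathbb R/L\mathbb Z .
\]
This map is well defined. The sum telescopes, so locally $\theta$ differs from $\arg\zeta_0$ by a constant. In particular, its first two derivatives are bounded by $C$.

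Put $g=(g_0,\ldots,g_d)$. Taking a product of fixed bump functions of the $|\zeta_j|$ and the $\gamma_j$, we obtain a smooth function $\psi$ with compact support in $\Omega$. It equals $1$ near $g(i)$ for every good $i$, and its first two derivatives are $\Ot(1)$.

The points $\theta(g(i))$, with $i$ good, cut the circle $\mathbb R/L\mathbb Z$ into at most $m$ arcs. (If there is no good state, cut it at any one point.) Call an arc long if its length is at least $L/(2m)$. The long arcs have total length $L'\geq L/2$. Fix a smooth $h$ with compact support in $(0,1)$ and integral $1$. Define $\chi$ by $\chi(0)=0$,
\[
\chi'(t)=1-\frac L{L'}\,h\Big(\frac{t-t_0}{t_1-t_0}\Big)\quad\text{on each long arc }(t_0,t_1),
\]
and $\chi'=1$ elsewhere. As $\int\chi'=0$, this is a smooth function on the circle. It satisfies $|\chi|\leq CL$, $|\chi'|\leq C$ and $|\chi''|\leq Cm/L$. Hence $\Psi=\psi\cdot(\chi\circ\theta)$, extended by zero, is smooth on $\mathbb C^{d+1}$. Its first derivatives are $\Ot(L)$ and its second derivatives are $\Ot(L+m/L)$.

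Since $\phi G=0$, Taylor's formula and (\ref{small}) give
\begin{align*}
0&=\sum_{i\neq k}\phi_iG_{ik}\big(\Psi(g(k))-\Psi(g(i))\big)\\
&=\sum_i\phi_i\,\nabla\Psi(g(i))\cdot Gg(i)+\Ot\big((L+m/L)\varepsilon\big).
\end{align*}
At a good state $\chi'=1$, so $\nabla\Psi(g)\cdot Gg=\im(Gg_0/g_0)$. This differs from $\im(\overline{g_0}\,Gg_0)$ by at most $Cq^2q^{-3}$. By (\ref{bad}), the other states contribute $\Ot(L\varepsilon)$ both to the last sum and to $\im\langle Gg_0,g_0\rangle$. With (\ref{drift}) we obtain
\[
1-C/q\lesssim(L+m/L)\,\varepsilon .
\]

Take $q=\lceil m^{1/(2d)}\rceil$, so that $L+m/L\leq C\sqrt m$. For large $m$ it follows that
\[
\dist(\mu^*,\cM_m)\geq C^{-1}m^{-1/2-c/(2d)}.
\]
The exponent $c$ is absolute, so $d$ can be chosen with $c/(2d)<\eta$. The proof is completed by taking for $\cB$ a cycle whose moment vector is close enough to $\mu^*$.
\end{proof}

\section{Order required by a given data set}\label{data}

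Empirical moments need not lie in the closure of $\cM$, because some restrictions persist at all orders. For instance, (\ref{dirichlet}), applied to the centred mean batch size, shows that the batch autocorrelations always satisfy $|\rho_B(2)|\leq\rho_B(1)$. In this section it is shown that restrictions valid at all orders can encode Diophantine equations, and the consequences for fitting are drawn.

Throughout, $F$ is an integer polynomial in $d$ unknowns of degree at most $d$. We write $\|F\|^2$ for one plus the sum of the squares of its coefficients, and $\widetilde F(\sigma,x)=\sigma^dF(x/\sigma)$ for its homogenization.

\subsection{A test for integer solutions}

Consider a function $y=(\sigma,x_1,\ldots,x_d,z_0,\ldots,z_d,w_1,\ldots,w_d)$ on $[0,\tau]$. The first $d+1$ entries are real and the others complex, which makes $5d+3$ real coordinates. From now on, $\sigma$ and $x_j$ denote the values of these entries at $0$. Let $\Pi_F(y,\tau)$ be the integral over $r\in[0,\tau]$ of the sum of the squared moduli of the residuals
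\begin{gather*}
\widetilde F(\sigma,x),\qquad |z_0(0)|^2-1,\qquad \Delta_1z_0,\\
\sigma\big(z_j(r)-z_j(0)\big)-\ii x_j\int_0^rz_j,\qquad z_j-\sigma-w_j(z_0-1)\quad(1\leq j\leq d).
\end{gather*}
When these vanish, $z_j$ rotates at speed $x_j/\sigma$ and returns to $\sigma$ whenever $z_0$ returns to $1$. This forces $x_j/\sigma$ to be an integer.

\begin{lemma}\label{arith}
There is an integer $C_0$, depending only on $d$, such that the following hold.

(a) Suppose that $F$ has no zero in $\mathbb Z^d$, that $\tau\geq13$, and that the entries of $y$ are bounded by $A\geq1$ and $A$-Lipschitz. Then
\[
\sigma^{4(d+2)}\leq C_0\|F\|^4A^{5(d+2)}\,\Pi_F(y,\tau).
\]

(b) Suppose that $F$ has a zero in $\mathbb Z^d$. Then there is a smooth $2\pi$-periodic $y^*$, with constant first entry $\sigma>0$, such that $\Pi_F(y^*(s+\cdot),\tau)=0$ for all $s$ and $\tau$. The entries of $y^*$ and of its first two derivatives are bounded by $1$.
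\end{lemma}

\begin{proof}
(a) Assume $\sigma\neq0$. Constants $C$ depend only on $d$. Let $\delta$ be the largest modulus of a residual on $[0,13]$. By Lemma \ref{elem}(a),
\begin{equation}\label{cube}
\delta^3\leq C\|F\|A^{d+2}\,\Pi_F(y,\tau).
\end{equation}
Choose $r_0\in[0,2\pi)$ with $z_0(0)e^{\ii r_0}=|z_0(0)|$, and let $r\in\{r_0,r_0+2\pi\}$. Since $\big||z_0(0)|-1\big|\leq\delta$, Lemma \ref{elem}(b) gives $|z_0(r)-1|\leq15\delta$. Hence $|z_j(r)-\sigma|\leq16A\delta$ for $j\geq1$.

Put $\omega=x_j/\sigma$. Then $|\Delta_\omega z_j|\leq\delta/|\sigma|$, and $|\sigma|\leq A$, so $|z_j(r)-z_j(0)e^{\ii\omega r}|\leq14A\delta/\sigma^2$. For both values of $r$, therefore,
\[
|z_j(0)e^{\ii\omega r}-\sigma|\leq30A^3\delta/\sigma^2.
\]
It follows that $|\sigma|\,|e^{2\pi\ii\omega}-1|\leq60A^3\delta/\sigma^2$. Let $n_j$ be an integer nearest to $\omega$. As $|e^{2\pi\ii\omega}-1|\geq4|\omega-n_j|$, we get
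\[
|x_j-\sigma n_j|\leq15A^3\delta/\sigma^2,\qquad |\sigma n_j|\leq2A.
\]
Since $|F(n_1,\ldots,n_d)|\geq1$, the mean value theorem yields
\[
|\sigma|^d\leq|\widetilde F(\sigma,\sigma n)|\leq\delta+C\|F\|A^{d-1}\max_j|x_j-\sigma n_j|\leq C\|F\|A^{d+2}\delta/\sigma^2.
\]
Multiply by $\sigma^2$, take cubes and use (\ref{cube}). Multiplying the result by $|\sigma|^{d+2}\leq A^{d+2}$ gives the claim.

(b) If $F(n)=0$, take
\[
x_j=\sigma n_j,\qquad z_0=e^{\ii r},\qquad z_j=\sigma e^{\ii n_jr},\qquad w_j=\sigma\,\frac{e^{\ii n_jr}-1}{e^{\ii r}-1},
\]
with $\sigma>0$ small. All entries are trigonometric polynomials.
\end{proof}

\subsection{Reduction to a single signal}

The inter-event times reveal only one function, the clock $X$. The many coordinates of $y$ will be stored in the local distribution of the rapid oscillations of $X$. This is the device of generalized curves \citep{Young}.

\begin{lemma}\label{scalar}
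Fix $d$. There are an integer $D>0$ and an integral polynomial $H_F(X,\tau)$ in the powers of one locally bounded measurable function $X$, with the following properties. Its words belong to a finite set that depends only on $d$, and its coefficients are rational polynomials in the coefficients of $F$. Moreover:

(a) $H_F(\eta X+h,\tau)=\eta^DH_F(X,\tau)$ for every real $\eta$ and affine function $h$.

(b) If $F$ has no integer zero, then $H_F(X,\tau)\geq0$ for all $X$ and $\tau>0$.

(c) If $F$ has an integer zero, then some smooth $2\pi$-periodic $X_*$ satisfies
\[
\int_0^{2\pi}\int_0^\infty e^{-\tau}H_F(X_*(s+\cdot),\tau)\,d\tau\,ds<0.
\]
\end{lemma}

\begin{proof}
Let $M=3(5d+3)+2$, and let $c_j$ be the moment of order $2j$ of the uniform law on $\{0,\pm1,\ldots,\pm M\}$. The weights of a symmetric measure on this set are related to its moments of orders $0,2,\ldots,2M$ by an invertible Vandermonde system. So there is a rational $\kappa>0$ with the following property. For each $b=(b_2,\ldots,b_{M-1})\in[-1,1]^{M-2}$, some symmetric probability $\nu_b$ on this set, affine in $b$, has moments
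\[
c_1,\quad c_2+\kappa b_2,\quad\ldots,\quad c_{M-1}+\kappa b_{M-1},\quad c_M
\]
of orders $2,4,\ldots,2M$.

Given $X$ and $\tau$, subtract from $X$ its projection on the affine functions in $L^2[0,\tau]$:
\[
Y(r)=X(r)-\frac1\tau\int_0^\tau X-\frac{12}{\tau^3}\Big(r-\frac\tau2\Big)\int_0^\tau\Big(s-\frac\tau2\Big)X(s)\,ds.
\]
Put $\bar Y_j=\tau^{-1}\int_0^\tau Y^{2j}$. When $\bar Y_M>0$, define
\[
b_j(r)=\frac1\kappa\Big(\frac{c_M}{c_1^{M-j}}\,\frac{Y(r)^{2j}\,\bar Y_1^{M-j}}{\bar Y_M}-c_j\Big),\qquad2\leq j\leq M-1.
\]
Jensen's inequality gives $\bar Y_j\bar Y_1^{M-j}\leq\bar Y_M$. So the mean of $|b_j|$ is at most an integer $A_0\geq1$ that depends only on $d$. Split $b$ into three blocks $b^0,b^1,b^2$ of length $5d+3$, and put
\[
y=R\big(b^0,R(b^1,b^2)\big).
\]
The real and complex entries of $y$ are bounded by $A=2A_0(1+\tau)^2$ and are $A$-Lipschitz. Define
\[
\Gamma=C_0\|F\|^4A^{5(d+2)}\,\tau\,\Pi_F(y,\tau)-(\tau-13)\,\sigma^{4(d+2)}.
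\]

Each $\bar Y_j$ is admissible, and $\bar Y_Mb_j(r)$ is a sum of powers of $X(r)$ multiplied by admissible functions. Hence $\bar Y_My$ is admissible. By Section \ref{intpol}, $\bar Y_M^{N_1}\Gamma$ is admissible for some $N_1$, and
\[
H_F=\tau^{N_2}\,\bar Y_M\cdot\bar Y_M^{N_1}\Gamma
\]
is an integral polynomial for some $N_2\geq13$. Both exponents depend only on $d$, and the dependence on $F$ is as stated. Because of the spare factor $\bar Y_M$, this integral polynomial vanishes when $\bar Y_M=0$.

The function $b$ does not change when $X$ is multiplied by $\eta\neq0$ or an affine function is added. This gives (a), with $D=2M(N_1+1)$. For (b), both terms of $\Gamma$ are non-negative if $\tau<13$, and Lemma \ref{arith}(a) applies if $\tau\geq13$.

For (c), take $y^*$ from Lemma \ref{arith}(b) and put $b^*=(y^*,(y^*)',(y^*)'')$. Divide the period into $N$ equal cells. On the cell that starts at $r$, let $X_N$ take each value $k\in\{-M,\ldots,M\}$ on a subinterval of relative length $\nu_{b^*(r)}(k)$. Smooth the jumps on a set of measure at most $1/N$ per period, keeping $|X_N|\leq M$. Then every power $X_N^l$ converges weakly, on bounded intervals, to the $l$-th moment of $\nu_{b^*(r)}$.

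Fix $s$ and $\tau$, and apply the construction to $X_N(s+\cdot)$. The laws $\nu_b$ have mean zero, so the affine projection tends to zero uniformly. Therefore $\bar Y_1\to c_1$ and $\bar Y_M\to c_M$, and $b$ stays bounded and converges weakly to $b^*(s+\cdot)$. It follows that $y\to y^*(s+\cdot)$ uniformly, and so
\[
H_F(X_N(s+\cdot),\tau)\longrightarrow-c_M^{N_1+1}\sigma^{4(d+2)}\tau^{N_2}(\tau-13).
\]
As $|X_N|\leq M$, the left side is bounded in modulus by a fixed polynomial in $\tau$. Also $\int_0^\infty e^{-\tau}\tau^{N_2}(\tau-13)\,d\tau=N_2!\,(N_2-12)>0$. By dominated convergence, $X_*=X_N$ satisfies (c) for large $N$.
\end{proof}

\subsection{Inequalities between moments}

Two cases are treated together from here on. In the \emph{time case}, $K\geq1$ and only time moments are used. In the \emph{batch case}, $K\geq2$ and only batch moments with exponents at most $1$ are used.

\begin{theorem}\label{ineq}
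Fix $d$. In each of the two cases there are a finite list $\cL$ and a vector $f_F\in\mathbb Q^{\cL}$, given by rational polynomials in the coefficients of $F$, such that:

(a) $f_F\cdot\mu=0$ for all $\mu\in\cM_1$;

(b) if $F$ has no integer zero, then $f_F\cdot\mu\geq0$ for all $\mu\in\cM$;

(c) if $F$ has an integer zero, then $f_F\cdot\mu(\cB)<0$ for some \bmmpp\ $\cB$ with positive event rates.
\end{theorem}

\begin{proof}
In the time case, let $X$ be the clock (\ref{clock}). By (\ref{epochs}) and (\ref{laplace}),
\[
[H_F(X,\cdot)]=\sum_{\bl}c_{\bl}\,E\prod_j(T_1+\cdots+T_j)^{l_j}.
\]
In the batch case, let $X(u)=\int_0^uv$, where $v(u)=\sum_kk\,p_{Z(u),k}$. The powers of $X$ are integral polynomials in $v$, and hence so is $H_F(X,\cdot)$. By (\ref{batchword}) and (\ref{laplace}), $[H_F(X,\cdot)]$ is the mean of a polynomial in the $B_j$, of degree at most $1$ in each.

In both cases the constant term of the polynomial is $[H_F(0,\cdot)]=0$. After shifting indices by stationarity, we obtain $[H_F(X,\cdot)]=f_F\cdot\mu$ for a list that depends only on $d$. For a one-state process $X$ is linear. So (a) and (b) follow from Lemma \ref{scalar}(a) and (b).

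For (c), note again that for any bounded process $v$, the value $[H_F(\int_0^\cdot v,\cdot)]$ is a fixed linear combination of word moments of $v$. By Lemma \ref{scalar}(a) and (c), it is negative for $v=X_*'(U+\cdot)$, with $U$ uniform on $[0,2\pi]$. By Lemma \ref{mix}(b), it is negative for $v=h(Z_m)$, where $h(i)=X_*'(2\pi i/m)$ and $m$ is large.

Take $Z=Z_m$ and a small $\eta>0$. In the time case put $1/\lambda_i=1+\eta h(i)$. In the batch case put $\lambda_i=1$ and $p_{i2}=1-p_{i1}=1/2+\eta h(i)$. In both cases $X$ is a linear function plus $\eta\int_0^\cdot h(Z_m)$, and Lemma \ref{scalar}(a) gives $f_F\cdot\mu<0$.
\end{proof}

For a fixed order, the moments are rational functions of the parameters. So each $\cM_m$ is semialgebraic, that is, described by finitely many polynomial equations and inequalities \citep{Tarski}. No such description covers all orders.

\begin{corollary}\label{semi}
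For the lists of Theorem \ref{ineq} with $d\geq2$, neither $\cM$ nor its closure is semialgebraic.
\end{corollary}

\begin{proof}
Let $F_t=x_1^2-t$. The vector $f_{F_t}$ is a polynomial in $t$, so it is defined for all real $t$. If $\cM$ or its closure were semialgebraic, the set of $t$ such that $f_{F_t}\cdot\mu\geq0$ on $\cM$ would be a finite union of points and intervals. But this set contains every positive integer that is not a square, and no square.
\end{proof}

\subsection{The fitting problem}

A \emph{trace} is a finite sequence of positive rational inter-event times in the time case, and of batch sizes in $\{1,2\}$ in the batch case. Suppose that the moments in $\cL$ involve at most $n$ consecutive events. The empirical vector $\bar\mu$ is obtained by averaging the listed monomials over all blocks of $n$ consecutive entries of the trace. The least squares error with at most $m$ states is
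\[
\delta_m=\inf_{\mu\in\cM_m}|\mu-\bar\mu|^2,\qquad \delta_1\geq\delta_2\geq\cdots.
\]
This is the unweighted form of the objective minimized by \cite{Yera}.

\begin{theorem}\label{fit}
In each of the two cases there is a fixed finite list $\cL$ for which the following hold.

(a) No algorithm decides, given a trace, whether $\delta_m<\delta_1$ for some $m$.

(b) Among the traces for which such an $m$ exists, the smallest one is not bounded by any computable function of the trace.
\end{theorem}

\begin{proof}
By the Davis--Putnam--Robinson--Matiyasevich theorem \citep{Mat}, every recursively enumerable set of integers is the set of parameter values for which a fixed polynomial equation has an integer solution. Applying this to a non-recursive set, we obtain $d$ such that no algorithm decides whether $F$ has a zero in $\mathbb Z^d$. Take $\cL$ and $f=f_F$ from Theorem \ref{ineq}. Let $\mu^0$ be the moment vector of a one-state process with unit rate, whose batch sizes in the batch case are uniform on $\{1,2\}$. We first compute from $F$ a trace with
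\begin{equation}\label{target}
\bar\mu=\mu^0-tf\qquad\text{for some rational }t>0.
\end{equation}

Let $k$ be the largest exponent in $\cL$. Choose a finite set $\Sigma$ of more than $k$ positive rationals, and a law $\nu$ on $\Sigma$ with positive rational weights, whose first $k$ moments are those of one observation of the one-state process. In the batch case take $\Sigma=\{1,2\}$. In the time case, no non-zero polynomial that is non-negative on $(0,\infty)$ has mean zero under the exponential law. So $(1!,\ldots,k!)$ is interior to the convex hull of $\{(x,\ldots,x^k):x>0\}$. It is then interior to the hull of finitely many rational points of this curve, which gives $\Sigma$ and $\nu$. The product law $\nu^{\otimes n}$ has moment vector $\mu^0$.

Let $V$ be the space of rational signed measures on $\Sigma^n$ that have total mass zero and equal marginals on the first and the last $n-1$ coordinates. We claim that the moment map $V\to\mathbb Q^{\cL}$ is onto. If not, some non-zero combination $h$ of the listed monomials annihilates $V$. By linear duality,
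\[
h(x_1,\ldots,x_n)=c+g(x_1,\ldots,x_{n-1})-g(x_2,\ldots,x_n)\qquad\text{on }\Sigma^n.
\]
Here $g$ can be taken to be a polynomial of degree less than $|\Sigma|$ in each variable, and the equality is then an identity of polynomials. Add the coefficients of all the shifts of a listed monomial. The right side gives $0$. The left side gives the coefficient of that monomial in $h$, since every listed monomial contains $x_1$. So $h=0$, a contradiction.

Compute $\gamma\in V$ with moment vector $f$, and a rational $t>0$ such that $\nu^{\otimes n}-t\gamma$ has positive weights. Multiply these weights by a common denominator. Regard the resulting integers as multiplicities of the edges $(x_1,\ldots,x_{n-1})\to(x_2,\ldots,x_n)$ of a directed graph on $\Sigma^{n-1}$. This graph is connected, and in-degrees equal out-degrees. An Eulerian circuit spells out a trace whose block frequencies are $\nu^{\otimes n}-t\gamma$. This trace satisfies (\ref{target}).

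Since $f\cdot\mu^0=0$, every $\mu$ satisfies
\begin{equation}\label{square}
|\mu-\bar\mu|^2=t^2|f|^2+2t\,f\cdot\mu+|\mu-\mu^0|^2.
\end{equation}
By Theorem \ref{ineq}(a), $\delta_1=t^2|f|^2$. If $F$ has no integer zero, Theorem \ref{ineq}(b) gives $\delta_m=\delta_1$ for all $m$. If $F$ has an integer zero, let $\mu^1=\mu(\cB)$ be as in Theorem \ref{ineq}(c). At $\mu=(1-s)\mu^0+s\mu^1$, the right side of (\ref{square}) equals
\[
\delta_1+2ts\,f\cdot\mu^1+s^2|\mu^1-\mu^0|^2,
\]
which is less than $\delta_1$ for small $s>0$. By Lemma \ref{mix}(a), $\delta_m<\delta_1$ for some $m$. This proves (a).

For a given trace and a given $m$, the statement $\delta_m<\delta_1$ is a first-order sentence about real numbers. It is therefore decidable \citep{Tarski}. If there were a computable bound as in (b), testing this statement at the bound would decide the problem in (a).
\end{proof}

\begin{remark}
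Part (b) excludes every computable rule that raises the order until it can certify that no further gain is possible. It does not conflict with Theorem \ref{upper}. In the batch case that theorem allows $\lim_m\delta_m$ to be computed to any prescribed accuracy. What cannot be decided is whether the limit has been reached.
\end{remark}

\begin{remark}
In the batch case the obstruction is specific to the \bmmpp. Each trace constructed above is fitted exactly by a \bmap\ of the fixed order $2^{n-1}$. Its state is the list of the last $n-1$ batch sizes, $D_0=-I$, and $D_1,D_2$ hold the conditional block frequencies. The difficulty comes from requiring the matrices $D_k$, $k\geq1$, to be diagonal.
\end{remark}

\section{Conclusions}\label{conc}

The order needed to fit a \bmmpp\ by moments has been studied in two settings. If a tolerance $\varepsilon$ is fixed and the event rates are bounded below, $O(\varepsilon^{-2})$ states are enough, and no smaller exponent works for all $K$. Without a tolerance, the order needed to improve on a one-state fit has no computable bound. This is already so for the \mmpp, and for two batch sizes. The joint moments attainable over all orders also have no finite algebraic description like the one known for two states.

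The lower bounds concern the worst case, and three questions remain. In Theorem \ref{lower} the maximum batch size grows as $\eta$ decreases, so the exact exponent for a fixed $K$, or for inter-event times alone, is not determined here. The lists in Theorem \ref{fit} are fixed but very long, and the result says nothing about short lists such as the first three moments with one autocorrelation. Finally, Theorem \ref{fit} concerns least squares fitting. We do not know whether it is decidable that a given rational vector of moments can be matched exactly.

\end{document}
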